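# Optimally Robust Singular Pooling Without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Singular pooling summarizes a graph by the leading singular vector of its node embeddings. Its known robustness guarantee depends on a spectral gap, and a single corrupted embedding can dictate its output. We show that both weaknesses can be removed for ReLU embeddings, and we determine the cost. We construct *Tempered Singular Pooling (TS-Pool)*, a deterministic polynomial-time readout that tolerates $k$ arbitrary embeddings out of $n$ and retains a $1-\eta$ fraction of the trimmed leading singular value. For $1\le k\le\eta n$, its Lipschitz constant in the normalized operator norm is $O(\eta^{-1}\log(e\eta n/k))$ on all nonnegative matrices. For a fixed fraction of corrupted nodes, this is independent of the gap, the width and the size of the graph. We prove a matching lower bound for every pooling operation of the same accuracy. Without corrupted nodes, we find the optimal order in every Schatten norm. Finally, we characterize the embedding spaces that allow such guarantees: apart from lines, a closed convex cone admits continuous singular pooling at every accuracy if and only if it contains no obtuse angle.

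## 1 Introduction

A graph classifier compresses a matrix $H\in\mathbb R^{n\times d}$ of node embeddings into one vector, so every attack on the graph acts through this pooling step. A *global* attack moves all embeddings slightly. A *targeted* attack moves a few of them by an unrestricted amount.

Ennadir et al. [1] compared Sum, Average and Max pooling and found that the preferable choice depends on the attack. They proposed RS-Pool, which returns a multiple of the leading right singular vector of $H$. Their bound on its sensitivity is proportional to $1/(\sigma_1-\sigma_2)$, and they name this reliance on the spectral gap as a limitation.

No sharper analysis of the exact singular vector can remove it. The leading vector of $\operatorname{diag}(1+t,1-t)$ turns by a right angle as $t$ crosses zero. Even when the gap is large, one sufficiently long row pulls the leading vector onto itself. The natural question therefore concerns all possible readouts:

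> *How robust can a pooling operation be, against both kinds of attack, if it must return a nearly dominant direction of every embedding matrix?*

Our answer has three parts. First, we prove limits that hold for every such operation. An obtuse angle in the embedding space rules out continuity at high accuracy, and on nonnegative embeddings the Lipschitz constant obeys an explicit lower bound. Second, we construct one pooling operation that attains this bound and also withstands arbitrary changes to $k$ nodes. This is our main result, Theorem 5.1, and it assumes nothing about the spectrum, the size or the distribution of the embeddings. Third, we show how to compute the operation and derive a certificate for Graph Convolutional Networks (GCNs) under simultaneous feature and edge attacks.

## 2 Related Work

The perturbation bounds of Davis and Kahan [2] and Wedin [3], which underlie [1], require a gap. The *error* of a low-rank approximation is stable without one [4], but a classifier receives the vector itself. Ng, Zheng and Jordan [5] stabilized link analysis by combining squared entries of several eigenvectors, an idea that reappears in Theorem 5.3.

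The closest optimal trade-off is due to Epasto et al. [6], who study soft-max functions on $d$ numbers with additive error $\eta$. They obtain an $\ell_p\to\ell_1$ Lipschitz constant $O(\min\{p,\log d\}/\eta)$, with a matching lower bound for $p=\infty$. This corresponds to diagonal matrices without corruption, with the output measured in a weaker metric.

Algorithms for outlier-robust PCA [7, 8] find a direction of nearly maximal variance under stability assumptions on the clean data. Pittas and Pensia [9] also allow small perturbations of every point. These results control the variance captured, and do not compare the outputs on clean and attacked data. To our knowledge, Theorem 5.1 gives the first outlier-robust leading direction with a Lipschitz guarantee free of both the gap and the dimension.

Several of our tools have earlier sources. Maximizing a robust scale or an $L^q$ norm of the projections is projection pursuit [10, 11]. For nonnegative matrices and $q<2$, the untrimmed problem is solved by Boyd's power method [12, 13], and the substitution that makes it concave is known [14, 15]. We add a smoothed trimming and a floor, and prove the perturbation bounds. Our lower bound uses Kalton's interlacing [16] together with symmetrization, as do Braga et al. [17]. The winding argument rests on the classical sign change of an eigenvector around a degeneracy [18], and is related to the obstructions to continuous canonicalization in [19]. The normalization in Theorem 5.3 is a noncommutative Mazur map [20].

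## 3 Preliminaries

**Notation and Setup.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_p$ for the Schatten $p$-norm, and $\|\cdot\|_F$ for the Frobenius norm. The submatrix of $H$ with rows in $I$ is $H_I$. For $x\in\mathbb R^n$, put $\mathbb E_n x=\frac1n\sum_i x_i$ and $\|x\|_{L^2}=(\mathbb E_n x^2)^{1/2}$. Products, powers and inequalities of vectors are entrywise. The letters $C$ and $c_0$ denote positive absolute constants, which may change between lines.

**Embedding Spaces.** The rows of $H$ lie in a nonzero closed convex cone $K\subseteq\mathbb R^d$, written $H\in K^n$. We assume $n,d\ge2$. The cone is *acute* if $\langle h,h'\rangle\ge0$ for all $h,h'\in K$. The main example is $K=\mathbb R^d_+$, which contains the embeddings of any network that ends with a ReLU.

**Pooling Operation.** A pooling operation is a map $P:K^n\to\mathbb R^d$. Our constructions are permutation invariant, although the lower bounds do not require this. We set

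$$\operatorname{Lip}_p(P)=\sup_{H\ne\tilde H}\frac{\|P(H)-P(\tilde H)\|}{\|H-\tilde H\|_p/\sqrt n}.$$

With this normalization, Average pooling has constant $1$.

**Attacks.** A matrix $\tilde H\in K^n$ is a *$(k,\epsilon)$-attack* on $H$ if $\|(\tilde H-H)_I\|\le\epsilon\sqrt n$ for some set $I$ of $n-k$ rows. The other $k$ rows of $\tilde H$ are arbitrary elements of $K$. The weight that $k$ *clean* nodes can carry is

$$r_k(H)=\max_{|J|=k}\|H_J\|/\sqrt n .$$

## 4 On the Limits of Singular Pooling

### 4.1 Faithful Pooling

A pooling operation can be made insensitive by shrinking its output, so we must constrain its length as well as its direction. In the presence of corrupted nodes, it can only be asked to find a signal that survives the deletion of a few rows. Define

$$T_j(x)=\min_{|I|=n-j}\Big(\frac1n\sum_{i\in I}x_i^2\Big)^{1/2},\qquad S_j(H)=\max_{\|v\|=1}T_j(Hv),$$

with $T_j=0$ for $j\ge n$. Then $S_0(H)=\sigma_1(H)/\sqrt n$, and $S_{jk}^2\ge S_0^2-j\,r_k^2$.

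**Definition 4.1 (Faithfulness).** Let $0<\eta<1$. A pooling operation $P$ is *$(k,\eta)$-faithful* if, whenever $S_{2k}(H)>0$, its length and its direction $v=P(H)/\|P(H)\|$ satisfy

$$\|P(H)\|\ge(1-\eta)S_{2k}(H),\qquad T_k(Hv)\ge(1-\eta)S_{2k}(H).$$

For $k=0$, the second condition reads $\|Hv\|\ge(1-\eta)\sigma_1(H)$. RS-Pool with scale $\sigma_1/\sqrt n$ is $(0,\eta)$-faithful for every $\eta$. For $0\le k\le\eta n$, our rates are expressed through

$$D=\begin{cases}\eta n/k,&k\ge1,\\ n,&k=0,\end{cases}\qquad\qquad \Lambda=\frac{\log(eD)}{\eta}.$$

### 4.2 On the Robustness of Faithful Pooling Operations

The first obstruction comes from the shape of the embedding space.

**Theorem 4.2.** *Suppose that $K$ contains two vectors at an angle $\alpha\in(\pi/2,\pi)$ and that $1-\eta>\cot(\alpha/2)$. Then no $(0,\eta)$-faithful pooling operation on $K^n$ is continuous, even if outputs that differ by a sign are identified.*

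For $K=\mathbb R^d$, the range of a linear or leaky ReLU layer, we may let $\alpha$ tend to $\pi$. No continuous readout then retains any fixed positive fraction of $\sigma_1$ on all inputs. Nonnegative embeddings escape this obstruction, but face a quantitative one.

**Theorem 4.3.** *Let $\eta\le1/100$ and $0\le k\le\eta n$. Let $P$ be $(k,\eta)$-faithful on nonnegative $n\times d$ matrices.*

- **(a)** *$\operatorname{Lip}_\infty(P)\ge c_0\,\eta^{-1}\log\min\{d,eD\}$.*
- **(b)** *If $k=0$, then $\operatorname{Lip}_p(P)\ge c_0\,\eta^{-1}\min\{p,\log n,\log d\}$ for every $p\in[1,\infty]$.*
- **(c)** *If $k\ge1$, there are a matrix $H$ and a $(k,0)$-attack $\tilde H$ with $\|P(H)-P(\tilde H)\|\ge c_0\,r_k(H)/\sqrt\eta>0$.*

## 5 Robust Pooling Through Tempered Singular Vectors

The leading singular vector maximizes $\mathbb E_n(Hv)^2$. We change this objective in three ways. We lower the exponent slightly, which creates curvature. We trim the $k$ largest terms smoothly, which limits the effect of outliers. We also add a small floor, since the lowered power has unbounded second derivative at zero.

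One parameter $\beta\in(0,1/4]$ controls all three changes. Put $q=2-\beta$ and $\phi(t)=(1-\beta)t+\beta t^2$. For nonnegative $x,y\in\mathbb R^n$, let

$$M(y)=\min\Big\{\mathbb E_n[\phi(w)y]:\ w\in[0,1]^n,\ \sum_i w_i=n-k\Big\},\qquad N(x)=M(x^q)^{1/q}.$$

Let $\Sigma$ be the set of unit vectors in $K$. **TS-Pool** is the map $P(H)=s(H)\,v(H)$, where

$$s(H)=\max_{v\in\Sigma}N(Hv),\qquad v(H)=\operatorname*{arg\,max}_{v\in\Sigma}N\big(Hv+\beta s(H)\mathbf 1\big).$$

We set $P(H)=0$ when $s(H)=0$.

**Theorem 5.1.** *Let $K$ be acute, $0<\eta\le1/2$, $0\le k\le\eta n$ and $\beta=1/(2\Lambda)$. Then TS-Pool is well defined and permutation invariant, and has the following properties.*

- **(a)** *It is $(k,\eta)$-faithful.*
- **(b)** *$\operatorname{Lip}_\infty(P)\le C\Lambda$.*
- **(c)** *For every $H\in K^n$ and every $(k,\epsilon)$-attack $\tilde H$,*
$$\|P(H)-P(\tilde H)\|\le C\big(\Lambda\,\epsilon+\sqrt\Lambda\;r_k(H)\big).$$
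- **(d)** *If in addition $P(\tilde H)\ne0$, its direction $\tilde v$ satisfies $\|H\tilde v\|/\sqrt n\ge(1-\eta)S_{3k}(H)-2\epsilon$.*

The bound in (c) involves neither the gap, nor the width, nor the size of the corrupted rows. If $k\ge1$ and the clean rows have norm at most $B$, then $r_k\le B\sqrt{k/n}$, and it becomes

$$\|P(H)-P(\tilde H)\|\le C\left(\frac{\log(eD)}{\eta}\,\epsilon+B\sqrt{\frac{\log(eD)}{D}}\right).$$

A large constant $D$ thus makes the targeted term small, at a logarithmic cost in the global term, while the attacker still controls the constant fraction $\eta/D$ of the nodes.

The proof shows that tempering supplies a substitute for the gap. At the maximizer, the Hessian on the sphere involves a reweighted second-moment matrix multiplied by $q-1$. A Perron–Frobenius argument bounds that matrix by the Lagrange multiplier. A relative curvature $\beta$ therefore remains in every direction, however large the outliers are.

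Together with Section 4, the theorem gives both the optimal rate and the class of cones on which singular pooling can be stable.

**Corollary 5.2.** *For $\eta\le1/100$, $0\le k\le\eta n$ and $d\ge D$, the best value of $\operatorname{Lip}_\infty$ among $(k,\eta)$-faithful pooling operations on nonnegative matrices is $\Theta(\Lambda)$. Moreover, for a cone $K$ that is not a line, the following are equivalent:*

1. *$K$ is acute.*
2. *A Lipschitz $(0,\eta)$-faithful pooling operation on $K^n$ exists for every $\eta$.*
3. *A continuous $(0,\eta)$-faithful pooling operation on $K^n$ exists for every $\eta$.*

For $k=0$, a second construction determines the optimal order for all widths and all Schatten norms.

**Theorem 5.3.** *Let $K$ be acute, $0<\eta\le1/2$ and $p\in[1,\infty]$. There is a permutation invariant $(0,\eta)$-faithful pooling operation with*

$$\operatorname{Lip}_p(P)\le C\,\eta^{-1}\min\{p,\log n,\log d\}.$$

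This matches Theorem 4.3(b). In particular, nonnegative matrices admit an approximate leading singular vector whose Frobenius Lipschitz constant is $O(1/\eta)$ in every dimension.

**Remark.** When a gap is present, TS-Pool stays close to RS-Pool. Faithfulness and the inequality $\|Hv\|^2\le\sigma_1^2-(\sigma_1^2-\sigma_2^2)\sin^2\angle(v,v_1)$ give

$$\sin^2\angle(v,v_1)\le\frac{2\eta\sigma_1^2+2n\,r_k(H)^2}{\sigma_1^2-\sigma_2^2}.$$

**Implementation and Algorithm.** On $\mathbb R^d_+$, both maximizations in TS-Pool are concave programs in the variables $v_j^2$. Without trimming, they are solved by Boyd's iteration with a floor, run first with $c=0$ and then with $c=\beta s(H)$:

$$v\leftarrow H^\top(Hv+c\mathbf 1)^{1-\beta},\qquad v\leftarrow v/\|v\|.\tag{1}$$

Each step costs $O(nd)$, as in ordinary power iteration.

**Lemma 5.4.** *Let $K=\mathbb R^d_+$. For rational $H$ and $\beta$, TS-Pool can be computed to error $\xi$ in time polynomial in the input length and $\log(1/\xi)$. If $k=0$ and $H$ has no zero row or column, then for each $c\ge0$, iteration (1) converges from any positive unit vector to the maximizer of $N(Hv+c\mathbf 1)$. Each step multiplies the Hilbert projective distance to the maximizer by at most $1-\beta$.*

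## 6 Consequences for Graph Classification

Consider a GCN with $H^{(0)}=X$ and $H^{(\ell)}=\operatorname{ReLU}(\hat AH^{(\ell-1)}W^{(\ell)})$, where $\hat A$ is the symmetrically normalized adjacency matrix with self-loops. Let $H=H^{(L)}$, and let $P$ be TS-Pool as in Theorem 5.1.

**Corollary 6.1.** *An attacker first perturbs $X$ by a matrix of Frobenius norm at most $\epsilon\sqrt n$. The attacker then chooses a node set $U$, rewrites its features arbitrarily, and adds or deletes any edges within it. If at most $k$ nodes lie within distance $L$ of $U$, the pooled representation moves by at most*

$$\gamma=C\Big(\Lambda\,\epsilon\prod_{\ell=1}^L\|W^{(\ell)}\|+\sqrt\Lambda\;r_k(H)\Big).$$

The first stage includes every feature perturbation of operator norm at most $\epsilon$, which is the budget used in [1]. Since the bound holds in the worst case, it also bounds the expected displacement studied there. If the logit differences of the classifier are $1$-Lipschitz, every prediction with margin greater than $\gamma$ is certified.

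## 7 Conclusion

Robust singular pooling does not require a spectral gap. It requires an acute embedding space, which a final ReLU provides. On such a space, one readout resists both targeted and global attacks. Its Lipschitz constant is independent of the dimensions when the tolerated fraction of corrupted nodes is fixed, and no faithful readout improves on it in general by more than a constant factor.

**Limitations.** The upper and lower bounds for the targeted term differ by a factor $\sqrt{\log(eD)}$. For $k\ge1$, we have not determined the optimal Lipschitz constant when $d$ is much smaller than $D$, and our algorithm is polynomial rather than nearly linear. The lower bounds concern faithful readouts only. We have not optimized constants or evaluated trained classifiers.

---

# Supplementary Material

## A Proof of Theorem 4.2

Identify the plane of the two vectors with $\mathbb C$, so that their directions are $a=e^{i\alpha/2}$ and $b=e^{-i\alpha/2}$. Let $\Omega$ be the set of nonzero matrices whose rows $h_j$ lie in the sector spanned by $a$ and $b$. Since $\alpha<\pi$, this set is convex. For $H\in\Omega$, put $\zeta(H)=\sum_jh_j^2$. For $z\in\mathbb C$,

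$$\sum_j\langle h_j,z\rangle^2=\tfrac12\big(\|H\|_F^2|z|^2+\operatorname{Re}(\zeta\bar z^2)\big),\qquad\text{so}\qquad\sigma_1^2=\tfrac12\big(\|H\|_F^2+|\zeta|\big).\tag{2}$$

Suppose that $P$ is faithful and continuous up to sign. Let $z(H)$ be the projection of $P(H)$ onto the plane. Faithfulness gives $z\neq0$ on $\Omega$, and $z^2$ is continuous. As $\Omega$ is convex, $z^2$ has winding number zero along every loop in $\Omega$.

Consider the loop whose first two rows traverse the following paths, with all other rows zero:

- $(e^{it},0)$ for $t\in[-\alpha/2,\alpha/2]$;
- $(a\cos t,\ b\sin t)$ for $t\in[0,\pi/2]$;
- $(b\sin t,\ b\cos t)$ for $t\in[0,\pi/2]$.

Along this loop $\|H\|_F=1$. The point $\zeta$ follows the unit circle from $e^{-i\alpha}$ through $1$ to $e^{i\alpha}$, and returns along the chord with real part $\cos\alpha<0$. Thus $\zeta$ winds once around zero, and $|\zeta|\ge-\cos\alpha$.

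It follows that $\zeta\bar z^2$ also winds once, so it is a negative real number at some point of the loop. At that point, (2) and $|z|\le\|P(H)\|$ give

$$\frac{\|HP(H)\|^2}{\sigma_1^2\|P(H)\|^2}\le\frac{1-|\zeta|}{1+|\zeta|}\le\frac{1+\cos\alpha}{1-\cos\alpha}=\cot^2\frac\alpha2 .$$

This contradicts faithfulness. ∎

## B Proof of Theorem 4.3

**Parts (a) and (b).** For (a), take $m=\min\{d,\max\{2,\lfloor D\rfloor\}\}$ and $p=\infty$. For (b), take $m=\min\{n,d,\lfloor2^p\rfloor\}$. In both cases $2\le m\le\min\{n,d\}$ and $m^{1/p}\le2$. Let $n_0=\lfloor n/m\rfloor\ge n/(2m)$ and $\mu=\sqrt{n_0/n}$. Since $m\le2D$, we have $2k/n_0\le8\eta$.

For $x\in[0,1]^m$ with $\max_jx_j=1$, let $H(x)$ have $n_0$ rows equal to $x_je_j$ for each $j\le m$, and zero rows otherwise. Then $S_{2k}(H(x))^2\ge(1-8\eta)\mu^2$ and $T_k(H(x)v)^2\le\mu^2\sum_{j\le m}x_jv_j^2$. By faithfulness, the output has length at least $\mu/2$, and its direction $v(x)$ satisfies

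$$\sum_{j\le m}x_jv_j(x)^2\ge(1-\eta)^2(1-8\eta)\ge1-10\eta .$$

With $\theta=80\eta<1$, this implies

$$\sum_{j\le m:\ x_j>1-\theta}v_j(x)^2\ge\frac78.\tag{3}$$

Let $\ell\ge1$ be the largest integer with $2^{2\ell-1}\le m$, so that $\ell\ge\frac13\log_2m$. With $t$ ranging over $\{0,\dots,\ell-1\}$, define two interlaced staircases:

$$x_j=1-\frac\theta\ell\,\#\{t:4^t<j\},\qquad\tilde x_j=1-\frac\theta\ell\,\#\{t:2\cdot4^t<j\}.$$

They differ by at most $\theta/\ell$ in each coordinate. Above height $1-\theta$, the level sets of $x$ are $\{1\}$ and the integer intervals $(4^{t-1},4^t]$ for $1\le t<\ell$. Those of $\tilde x$ are $\{1,2\}$ and $(2\cdot4^{t-1},2\cdot4^t]$. The set

$$J=\{1\}\cup\bigcup_{1\le t<\ell}(2\cdot4^{t-1},4^t]$$

occupies at least $2/3$ of each listed level set of $x$. It occupies at most $1/2$ of each listed level set of $\tilde x$, and meets no other level set of $\tilde x$.

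Let $\pi$ be a uniformly random permutation of $\{1,\dots,m\}$, acting by $(\pi x)_{\pi(j)}=x_j$. The numbers $\nu_j=\mathbb E\,v_{\pi(j)}(\pi x)^2$ are constant on the level sets of $x$. Define $\tilde\nu_j$ from $\tilde x$ in the same way. By (3),

$$\sum_{j\in J}\nu_j\ge\frac23\cdot\frac78=\frac7{12},\qquad\sum_{j\in J}\tilde\nu_j\le\frac12 .$$

The squared masses that two unit vectors place on a set differ by at most twice their distance. Hence $\|v(\pi x)-v(\pi\tilde x)\|\ge1/24$ for some $\pi$. For unit vectors $v,\tilde v$ and $s,\tilde s>0$,

$$\|sv-\tilde s\tilde v\|^2=(s-\tilde s)^2+s\tilde s\|v-\tilde v\|^2,\tag{4}$$

so the two outputs are at least $\mu/48$ apart. The inputs satisfy

$$\|H(\pi x)-H(\pi\tilde x)\|_p/\sqrt n\le\mu\,m^{1/p}\theta/\ell\le2\mu\theta/\ell .$$

Therefore $\operatorname{Lip}_p(P)\ge\ell/(96\theta)\ge c_0\eta^{-1}\log m$, which gives (a) and (b).

**Part (c).** Let $m=\lfloor1/\eta\rfloor\ge100$, so that $mk\le n$. Let $H_j$ have $jk$ rows equal to $e_1$, then $(m-j)k$ rows equal to $e_2$, and zero rows otherwise. Consecutive matrices differ in $k$ rows, and $r_k(H_j)=r:=\sqrt{k/n}$.

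For $j\ge m/2$, we have $S_{2k}(H_j)^2\ge(j-2)r^2$. The output thus has length at least $r\sqrt m/2$, and its direction satisfies

$$jv_1^2+(m-j)(1-v_1^2)\ge(1-2\eta)(j-2)\ge j-4 .$$

At $j=\lceil m/2\rceil+8$, this gives $v_1^2\ge3/4$. Symmetrically, $v_1^2\le1/4$ at $j=\lfloor m/2\rfloor-8$. By (4), these two outputs are at least $r\sqrt m/8$ apart. At most 17 steps separate them, so one step moves the output by at least $r\sqrt m/136$. ∎

## C Proof of Theorem 5.1 and Corollary 5.2

Our parameters satisfy $\beta\le\eta/2\le1/4$. Acuteness gives $HH^\top\ge0$ entrywise and $Hv\ge0$ for $v\in K$.

The function $N$ is a minimum of weighted $L^q$ seminorms, each bounded by $\|\cdot\|_{L^2}$. It is therefore monotone and positively homogeneous, and

$$|N(x)-N(\tilde x)|\le\|x-\tilde x\|_{L^2},\qquad|s(H)-s(\tilde H)|\le\|H-\tilde H\|/\sqrt n.\tag{5}$$

We also use the following inequality, valid for $t>0$ and $u\ge0$:

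$$u^q\le t^q+qt^{q-1}(u-t)+(q-1)t^{q-2}(u-t)^2.\tag{6}$$

By homogeneity it suffices to take $t=1$. The right side is then $(2-q)u+(q-1)u^2$, and (6) is the weighted arithmetic–geometric mean inequality.

### C.1 Curvature at the Maximizer

**Lemma C.1.** *Suppose $s=s(H)>0$. Let $c=\beta s$, and let $v$ maximize $f(z)=M((Hz+c\mathbf 1)^q)$ on $\Sigma$. Let $x=Hv+c\mathbf 1$, let $w$ attain $M(x^q)$, and put*

$$a=\phi(w)x^{q-1},\qquad b=\phi(w)x^{q-2},\qquad\lambda=\mathbb E_n[a\,Hv].$$

*Then:*

1. *$(1-\beta)s^q\le\lambda\le f(v)\le(1+\beta)^qs^q$, and $H^\top a/n=\lambda v$.*
2. *$\mathbb E_n[b\,(Hz)^2]\le\lambda\|z\|^2$ for all $z\in\mathbb R^d$.*
3. *$f(v)-f(z)\ge\frac\beta2\lambda\|v-z\|^2$ for all $z\in\Sigma$.*

*Proof.* (1) Monotonicity and (5) give $s\le f(v)^{1/q}\le(1+\beta)s$. By Hölder's inequality, $\mathbb E_na\le f(v)^{1-1/q}\le f(v)/s$. Since $\lambda=f(v)-c\,\mathbb E_na$, the bounds on $\lambda$ follow.

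As $x>0$ and $\phi$ is strictly convex, $w$ is unique. By Danskin's theorem, $f$ is differentiable at $v$ with gradient $qg$, where $g=H^\top a/n$. We have $g\in K$ and $\langle g,v\rangle=\lambda>0$. The function $f$ is nondecreasing along rays of $K$, so $v$ maximizes it over the convex set $\{z\in K:\|z\|\le1\}$. Hence $\langle g,g/\|g\|-v\rangle\le0$, which forces $g=\lambda v$.

(2) Let $B=\operatorname{diag}(\sqrt b)H/\sqrt n$, keeping only the rows with $b_i>0$. On those rows the vector $y=\sqrt b\,x$ is positive. Since $bx=a$,

$$BB^\top y=\sqrt b\;H(H^\top a/n)=\lambda\sqrt b\;Hv\le\lambda y .$$

The matrix $BB^\top$ is entrywise nonnegative, and conjugating it by $\operatorname{diag}(y)$ gives row sums at most $\lambda$. Its spectral radius $\|B\|^2$ is therefore at most $\lambda$, as claimed.

(3) Use $w$ as a competitor in the definition of $f(z)$. Then (6) and the first two parts give

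$$f(z)\le f(v)+q\lambda\langle v,z-v\rangle+(q-1)\lambda\|z-v\|^2 .$$

Finally, $\langle v,z-v\rangle=-\frac12\|z-v\|^2$ and $\frac q2-(q-1)=\frac\beta2$. ∎

Part 3 shows that the maximizer is unique. TS-Pool is thus well defined, permutation invariant and positively homogeneous.

### C.2 Faithfulness

We first check that restricting directions to $K$ loses nothing. For any unit $z\in\mathbb R^d$, there is $v\in\Sigma$ with $Hv\ge|Hz|$. On $\mathbb R^d_+$, take $v=|z|$. In general, let $\chi$ be the sign vector of $Hz$. For every probability vector $u$, the entrywise inequality $HH^\top\ge0$ gives

$$\langle u,|Hz|\rangle\le\|H^\top(\chi u)\|\le\|H^\top u\|=\max_{v\in K,\ \|v\|\le1}\langle u,Hv\rangle .$$

By the minimax theorem, one $v$ satisfies $\langle u,Hv-|Hz|\rangle\ge0$ for all $u$. We scale it to unit length, or take any element of $\Sigma$ if it is zero.

For $x\ge0$, let $Q(x)^q$ be $1/n$ times the sum of the $n-k$ smallest entries of $x^q$. From $(1-\beta)t\le\phi(t)\le t$ and Jensen's inequality,

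$$(1-\beta)Q(x)\le N(x)\le Q(x)\le T_k(x).\tag{7}$$

We claim that $Q(x)^q\ge D^{-\beta/2}T^q$, where $T=T_{2k}(x)$. We may assume $T>0$. If $k=0$, every entry is at most $\sqrt n\,T$, so $Q(x)^q\ge(\sqrt n\,T)^{-\beta}T^2$, as claimed.

If $k\ge1$, put $\kappa=k/n$, let $t$ be the $2k$-th largest entry, and let $\rho=t^2/T^2$. The entries ranked $k+1,\dots,2k$ are at least $t$, and the later ones are at most $t$. Hence

$$Q(x)^q\ge\kappa t^q+t^{-\beta}T^2=T^q\rho^{-\beta/2}(1+\kappa\rho).$$

Since $D=\eta/\kappa$, we have $(\rho/D)^{\beta/2}\le1+\beta\rho/(2D)\le1+\kappa\rho$. This proves the claim.

As $D\ge1$ and $q\ge1$, these facts give $s\ge(1-\beta)D^{-\beta/2}S_{2k}(H)$. For $v=v(H)$, (5) and (7) give

$$T_k(Hv)\ge N(Hv+\beta s\mathbf 1)-\beta s\ge(1-\beta)s .$$

Part (a) follows from $(1-\beta)^2D^{-\beta/2}\ge1-2\beta\log(eD)=1-\eta$.

### C.3 Global Attacks

Let $\epsilon=\|H-\tilde H\|/\sqrt n$, and mark quantities belonging to $\tilde H$ by a tilde. We may assume $s\ge\tilde s$. If $s\le2\epsilon$, the outputs differ by at most $4\epsilon$. Otherwise, rescale so that $s=1$. By (5), $\tilde s\in[1/2,1]$.

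All entries of $x$ and $\tilde x$ are at least $\beta/2$, and $(2/\beta)^\beta\le2$. Together with Lemma C.1, this gives

$$x^{-\beta},\ \tilde x^{-\beta},\ b,\ \tilde b\le2,\qquad\lambda,\tilde\lambda\le2,\qquad\lambda\ge\tfrac34,\qquad\|\tilde a\|_{L^2}^2\le2\tilde f(\tilde v)\le4 .$$

Define

$$\Delta=v-\tilde v,\qquad\delta=\|\Delta\|,\qquad\Gamma^2=\mathbb E_n\big[(w-\tilde w)^2(x^q+\tilde x^q)\big].$$

We can write $x-\tilde x=H\Delta+e=\tilde H\Delta+\tilde e$, where

$$e=(H-\tilde H)\tilde v+(c-\tilde c)\mathbf 1,\qquad\tilde e=(H-\tilde H)v+(c-\tilde c)\mathbf 1 .$$

Both vectors have $L^2$ norm at most $2\epsilon$, and $\|e-\tilde e\|_{L^2}\le\epsilon\delta$. Lemma C.1(2) gives $\mathbb E_n[b(x-\tilde x)^2]\le(\sqrt\lambda\,\delta+2\sqrt2\,\epsilon)^2$, and the same holds with $\tilde b$ and $\tilde\lambda$. Hence

$$\mathbb E_n\big[(b+\tilde b)(x-\tilde x)^2\big]\le(\lambda+\tilde\lambda)\delta^2+16\epsilon\delta+16\epsilon^2.\tag{8}$$

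We now estimate $Y=\mathbb E_n[(a-\tilde a)(x-\tilde x)]$ from both sides.

*Upper bound.* The vector $w$ minimizes a convex quadratic over a convex set containing $\tilde w$. Therefore

$$\mathbb E_n[(\phi(\tilde w)-\phi(w))x^q]\ge\beta\,\mathbb E_n[(w-\tilde w)^2x^q].$$

Adding the corresponding inequality for $\tilde w$ gives

$$\mathbb E_n\big[(\phi(w)-\phi(\tilde w))(x^q-\tilde x^q)\big]\le-\beta\Gamma^2 .$$

Multiply (6) at $(t,u)=(x,\tilde x)$ by $\phi(w)$, multiply it at $(t,u)=(\tilde x,x)$ by $\phi(\tilde w)$, and add. Entrywise,

$$q(a-\tilde a)(x-\tilde x)\le(\phi(w)-\phi(\tilde w))(x^q-\tilde x^q)+(q-1)(b+\tilde b)(x-\tilde x)^2 .$$

Averaging and using (8),

$$qY\le-\beta\Gamma^2+(q-1)(\lambda+\tilde\lambda)\delta^2+16\epsilon\delta+16\epsilon^2.\tag{9}$$

*Lower bound.* We have $\langle v,\Delta\rangle=-\langle\tilde v,\Delta\rangle=\delta^2/2$. By Lemma C.1(1),

$$\begin{aligned}Y&=\tfrac12(\lambda+\tilde\lambda)\delta^2+\mathbb E_n[(a-\tilde a)e]+\mathbb E_n[\tilde a(e-\tilde e)]\\&\ge\tfrac12(\lambda+\tilde\lambda)\delta^2-2\epsilon\|a-\tilde a\|_{L^2}-2\epsilon\delta.\end{aligned}\tag{10}$$

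It remains to control $a-\tilde a$. At a coordinate where $x\ge\tilde x$, write

$$a-\tilde a=\phi(w)(x^{q-1}-\tilde x^{q-1})+(\phi(w)-\phi(\tilde w))\tilde x^{q-1}.$$

Here $0\le x^{q-1}-\tilde x^{q-1}\le x^{q-2}(x-\tilde x)$. Also, $\phi$ is $2$-Lipschitz on $[0,1]$ and $\tilde x^{2q-2}\le2\tilde x^q$. The case $x<\tilde x$ is symmetric, so at every coordinate

$$(a-\tilde a)^2\le4(b+\tilde b)(x-\tilde x)^2+16(w-\tilde w)^2(x^q+\tilde x^q).$$

By (8), $\|a-\tilde a\|_{L^2}\le C(\delta+\Gamma+\epsilon)$. Combining this with (9) and (10) yields

$$\tfrac\beta2(\lambda+\tilde\lambda)\delta^2+\beta\Gamma^2\le C\epsilon(\delta+\Gamma+\epsilon).$$

Thus $R=\delta+\Gamma$ satisfies $\beta R^2\le C\epsilon(R+\epsilon)$, and so $R\le C\epsilon/\beta$. Finally,

$$\|P(H)-P(\tilde H)\|\le|s-\tilde s|+\delta\le C\Lambda\epsilon .$$

This proves (b).

### C.4 Targeted and Combined Attacks

First suppose that $k\ge1$ and that $H$ and $\tilde H$ agree outside a set $J$ of $k$ rows. Put $r=r_k(H)$ and $\kappa=k/n$. Averaging over all sets of $k$ rows gives

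$$r^2\ge\kappa\|H\|^2/n\ge\kappa s^2.\tag{11}$$

For $y\ge0$, let $\operatorname{top}(y)$ be $1/n$ times the sum of its $k$ largest entries. If $\tilde y\ge0$ agrees with $y$ outside $J$, then

$$\mathbb E_ny-3\operatorname{top}(y)\le M(\tilde y)\le\mathbb E_ny .$$

For the upper bound, take $w$ to be the indicator of the complement of $J$. For the lower bound, dropping the coordinates in $J$ shows that $\mathbb E_n[\phi(w)\tilde y]\ge\mathbb E_n[\phi(w)y]-\operatorname{top}(y)$. Moreover, $1-\phi(w)\le2(1-w)$, and the entries of $1-w$ lie in $[0,1]$ and sum to $k$. Hence $\mathbb E_n[(1-\phi(w))y]\le2\operatorname{top}(y)$.

The same bounds hold for $M(y)$, so $|M(y)-M(\tilde y)|\le3\operatorname{top}(y)$. By the Hölder and Minkowski inequalities, for every $z\in\Sigma$ and $c\ge0$,

$$\big|N(Hz+c\mathbf 1)^q-N(\tilde Hz+c\mathbf 1)^q\big|\le3\kappa^{\beta/2}(r+c\sqrt\kappa)^q.\tag{12}$$

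Taking $c=0$ gives $|s^q-\tilde s^q|\le3\kappa^{\beta/2}r^q$. If $s\le5r$, both outputs have length at most $Cr$, which suffices.

Otherwise, rescale so that $s=1$ and $r<1/5$. By (11), $\kappa\le r^2$, and so $|1-\tilde s|\le|1-\tilde s^q|\le3r^2$. At $c=\beta$, the right side of (12) is at most $12r^2$. By (5), changing the floor for $\tilde H$ from $\beta$ to $\beta\tilde s$ changes $N$ by at most $r^2$. Both values of $N$ are at most $2$, so $N^q$ changes by at most $4r^2$. Consequently $|f-\tilde f|\le16r^2$ on $\Sigma$.

Since $\tilde v$ maximizes $\tilde f$, Lemma C.1(3) gives

$$\tfrac{3\beta}8\|v-\tilde v\|^2\le f(v)-f(\tilde v)\le32r^2 .$$

In both cases, therefore,

$$\|P(H)-P(\tilde H)\|\le C\sqrt\Lambda\;r_k(H).\tag{13}$$

Now let $\tilde H$ be any $(k,\epsilon)$-attack, with row set $I$. Let $H'$ equal $\tilde H$ on $I$ and $H$ elsewhere. Then $\|H-H'\|\le\epsilon\sqrt n$ and $r_k(H')\le r_k(H)+\epsilon$. Applying (b) to $H,H'$ and (13) to $H',\tilde H$ proves (c). For $k=0$, only the first step is needed.

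For (d), restricting to $I$ and using faithfulness gives

$$\|H\tilde v\|/\sqrt n\ge T_k(\tilde H\tilde v)-\epsilon\ge(1-\eta)S_{2k}(\tilde H)-\epsilon .$$

Deleting the rows outside $I$ shows that $S_{2k}(\tilde H)\ge S_{3k}(H')\ge S_{3k}(H)-\epsilon$. This completes the proof of Theorem 5.1. ∎

### C.5 Proof of Corollary 5.2

The rate follows from Theorems 4.3(a) and 5.1. Theorem 5.1 also shows that statement 1 implies statement 2, and statement 2 clearly implies statement 3.

Suppose that $K$ is neither acute nor a line. It contains two vectors with negative inner product. If they are opposite, say $\pm a$, choose $h\in K$ outside their span and replace $-a$ by $-a+th$ for a small $t>0$. In either case $K$ contains an angle in $(\pi/2,\pi)$, and Theorem 4.2 rules out statement 3. ∎

## D Proof of Theorem 5.3

**Construction.** Let $m=\lceil\min\{p,\log_2n,\log_2d\}\rceil$. Every $n\times d$ matrix $E$ satisfies $\|E\|_{2m}\le2\|E\|_p$, because either $2m\ge p$ or $\min\{n,d\}^{1/(2m)}\le2$.

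Fix a smooth function $g:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Set $h=\eta/2$ and $t_j=e^{jh}$ for $j\in\mathbb Z$. For $H\ne0$, put $G=HH^\top$ and

$$A_j=g\Big(\frac{G-t_{j-2}I}{t_{j-1}-t_{j-2}}\Big),\qquad R_j=\frac{A_j^m}{\max\{1,\|A_j^m\|_F\}} .$$

Let $\tau=h^{-1}\log\|G\|$. Put $\omega_j=\cos\big(\frac\pi2(\tau-j)\big)$ if $|\tau-j|\le1$, and $\omega_j=0$ otherwise. At most two of these weights are nonzero, and $\sum_j\omega_j^2=1$.

Let $Z$ be the horizontal concatenation of the blocks $\omega_jR_j$, indexed by $j$. Let $z_i$ be its rows, and let $u_i=\|z_i\|$. Define $P(H)=H^\top u/\sqrt n$ and $P(0)=0$. Permuting the rows of $H$ permutes $u$ in the same way, so $P$ is permutation invariant.

**Faithfulness.** If $\omega_j\ne0$, then $t_{j-1}\le\|G\|\le t_{j+1}$. Thus $A_j$ has eigenvalue $1$, and $\|R_j\|_F=1$. It follows that $\|u\|=1$. The range of such an $R_j$ is spanned by eigenvectors of $G$ with eigenvalue at least $t_{j-2}\ge e^{-3h}\sigma_1^2$. Since $G\ge0$ entrywise, the Cauchy–Schwarz inequality gives

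$$\|H^\top u\|^2=\sum_{i,l}G_{il}u_iu_l\ge\sum_{i,l}G_{il}\langle z_i,z_l\rangle=\sum_j\omega_j^2\operatorname{tr}(R_jGR_j)\ge e^{-3h}\sigma_1^2 .$$

Hence $\|H^\top u\|\ge(1-\eta)\sigma_1$. The direction $v$ of $H^\top u$ satisfies $\|Hv\|\ge\langle u,Hv\rangle=\|H^\top u\|$. Both conditions of Definition 4.1 follow.

**Lipschitz constant.** Write $g'(x)=\int\psi(t)e^{itx}\,dt$ with $\psi$ integrable. For symmetric matrices $X$ and $Y$,

$$g(X)-g(Y)=\int\psi(t)\,\frac{e^{itX}-e^{itY}}{it}\,dt .$$

Duhamel's formula gives $\|e^{itX}-e^{itY}\|_{2m}\le|t|\,\|X-Y\|_{2m}$. Therefore $\|g(X)-g(Y)\|_{2m}\le C\|X-Y\|_{2m}$, with $C$ independent of $m$.

Let $\delta=\|H-\tilde H\|_p$, and assume $\|H\|\ge\|\tilde H\|$. If $\|H\|\le2\delta$, the outputs differ by at most $4\delta/\sqrt n$. Otherwise, rescale so that $\|H\|=1$, and hence $\|\tilde H\|\ge1/2$. Then $\|G-\tilde G\|_{2m}\le4\delta$.

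At most four indices have $\omega_j\ne0$ or $\tilde\omega_j\ne0$. For each of them $t_{j-1}-t_{j-2}\ge c_0\eta$, and

$$\|A_j-\tilde A_j\|_{2m}\le C\delta/\eta,\qquad|\omega_j-\tilde\omega_j|\le C\delta/\eta .$$

Put $\mu=\max\{1,\|A_j\|_{2m},\|\tilde A_j\|_{2m}\}$. The larger of the denominators of $R_j$ and $\tilde R_j$ is $\mu^m$. Telescoping and Hölder's inequality for Schatten norms give

$$\|R_j-\tilde R_j\|_F\le\frac{2\|A_j^m-\tilde A_j^m\|_F}{\mu^m}\le\frac{2m\mu^{m-1}\|A_j-\tilde A_j\|_{2m}}{\mu^m}\le\frac{Cm\delta}\eta .$$

Thus $\|u-\tilde u\|\le\|Z-\tilde Z\|_F\le Cm\delta/\eta$, and

$$\sqrt n\,\|P(H)-P(\tilde H)\|\le\delta+\|u-\tilde u\|\le Cm\delta/\eta .\qquad∎$$

## E Proof of Lemma 5.4

Write $v=\sqrt u$, with $u$ in the probability simplex. For a row $h\ge0$ and $c\ge0$, the function

$$(\langle h,\sqrt u\rangle+c)^2=\sum_{j,l}h_jh_l\sqrt{u_ju_l}+2c\sum_jh_j\sqrt{u_j}+c^2$$

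is concave in $u$. Raising it to the power $q/2<1$ preserves concavity. Hence $M((H\sqrt u+c\mathbf 1)^q)$ is a minimum of concave functions, and is concave.

Evaluating $M$ is a convex quadratic program. The hypograph of the objective, truncated below at $-1$, is therefore a convex body with a polynomial-time weak membership oracle. It has explicit inner and outer balls in its affine hull. The ellipsoid method optimizes a linear function over such a body to error $\xi'$ in time polynomial in the input length and $\log(1/\xi')$ [21, Section 4.3].

We first approximate $s$, and return zero if the estimate is below $\xi/2$. Otherwise we solve the second program. By (5), an error in $s$ changes $N(Hv+\beta s\mathbf 1)$ uniformly by no more than that error. Lemma C.1(3) converts the objective error into an error in $v$. It thus suffices to take $1/\xi'$ polynomial in $1/\xi$, $1/\beta$ and $1+\|H\|$.

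For $k=0$, iteration (1) normalizes the map $\Psi(v)=H^\top(Hv+c\|v\|\mathbf 1)^{1-\beta}$. This map preserves positivity and order, and is homogeneous of degree $1-\beta$. So $tz\le v\le t'z$ implies $t^{1-\beta}\Psi(z)\le\Psi(v)\le t'^{\,1-\beta}\Psi(z)$. It therefore contracts the Hilbert distance

$$\log\max_j(v_j/z_j)-\log\min_j(v_j/z_j)$$

by the factor $1-\beta$. The positive unit vectors are complete in this metric, so the iteration converges to a fixed point. At that point $x>0$ and $H^\top a/n=\lambda v$ for some $\lambda>0$. These are the only properties of $v$ used in the proofs of Lemma C.1(2) and (3). The fixed point is therefore the unique maximizer. ∎

## F Proof of Corollary 6.1

Since $\|\hat A\|\le1$ and ReLU is nonexpansive, layer $\ell$ is $\|W^{(\ell)}\|$-Lipschitz in the Frobenius norm. The first stage of the attack therefore changes $H$ by at most $\epsilon'\sqrt n$ in operator norm, where $\epsilon'=\epsilon\prod_\ell\|W^{(\ell)}\|$.

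The second stage does not change distances to $U$. We claim that it leaves the layer-$\ell$ embedding unchanged at every node farther than $\ell$ from $U$. This is clear for $\ell=0$. For $\ell\ge1$, such a node and its neighbors lie outside $U$, so its row of $\hat A$ is unchanged. They are also farther than $\ell-1$ from $U$, and the claim follows by induction.

The second stage thus alters at most $k$ rows. The final embedding matrix is a $(k,\epsilon')$-attack on $H$, and Theorem 5.1(c) applies. ∎
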